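\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\happy}{\textsf{HaPPY-Mine}}
\DeclareMathOperator{\med}{median}

\title{Headroom or Delay: Designing a Self-Tuning Mining Reward Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A block reward that falls with the hashrate, as in \happy{}, limits the share of a low-cost miner. Its peg is fixed, however, so the hashrate grows only as a root of the coin price. Moving the peg automatically invites far-sighted miners to steer it. We determine when this can be prevented, for rules that see only the total hashrate and pay proportionally. In our model small miners enter freely, and fewer than $k$ large miners have costs that are lower by a factor of at most $A$. The reward is nominally one coin per epoch and never exceeds $M>1$. We study pure subgame perfect equilibria over arbitrary finite horizons.

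There is a threshold at $M=A$. If $M>A$ and the price moves by a sufficiently small factor per epoch, we give a rule with a unique equilibrium, the same for all discount factors up to and including $1$. In it no miner holds more than $1/k$ of the hashrate, issuance is almost constant, and the hashrate follows the coin price with a lag of one epoch. If $M<A$ and the discount factor $\beta$ is close to $1$, every rule that keeps shares below $1/k$ must lag a rising price by $(\ln k-O(1))/\ln(1/\beta)$ epochs. A time-locked rule attains this lag, up to the $O(1)$ term, for price rises of bounded size.
\end{abstract}

\section{Introduction}

A proof-of-work system pays miners in order to obtain a large hashrate that no single party controls. A static block reward supplies the large hashrate: with no oracle and no change in issuance, the hashrate rises in proportion to the coin price. It does little to spread control. A miner whose cost is less than half of the market's break-even cost holds a majority at equilibrium~\cite{AW}.

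Kiffer and Rajaraman~\cite{KR} proposed to make the reward fall as $(Q/H)^\delta$ once the hashrate $H$ passes a peg $Q$. Under their rule, \happy{}, a large miner who expands lowers its own revenue, and no share exceeds $1/(\delta+1)$ when $H>Q$. The drawback is that an $R$-fold rise in the coin price then multiplies the hashrate by only $R^{1/(\delta+1)}$. With shares capped at ten percent, a thousandfold rise in price merely doubles the hashrate, and issuance almost stops. They suggest revising $Q$ every few years, and they leave the long-run game to future work.

One would like the protocol to revise $Q$ itself, as it revises the mining difficulty. But its only evidence about the price is the hashrate, which the miners choose. A low-cost miner can imitate a price rise, wait until the peg is too high for its rivals, and then take the market. Can a reward function tune itself and still decentralize, when the miners understand the tuning rule and are willing to wait?

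\subsection{Main contributions}

We answer this question for proportional rules in a market with free entry of small miners. Let $A$ bound the cost advantage of a large miner. Let the \emph{headroom} $M$ be the largest reward the protocol may ever pay in an epoch, in units of the nominal reward. Equilibria are pure and subgame perfect, and uniqueness refers to finite horizons of any length.

\begin{enumerate}
\item For $M>A$ we construct a rule that no miner gains by manipulating, however patient it is (Theorem~\ref{thm:main}). Suppose that there are fewer than $k$ large miners and that the price changes by a small factor per epoch, which depends only on $A$, $M$ and $k$. Then the equilibrium is unique, every share is below $1/k$, and issuance and hashrate are within that small factor of their values under a static reward with free entry. The bulk of the headroom is never spent.

\item For $M<A$ we prove that patience defeats every rule, including randomized rules with unlimited memory (Theorem~\ref{thm:lower}). If even one equilibrium is to keep a miner with discount factor $\beta$ below share $1/k$, the hashrate cannot catch up with a certain constant-factor price rise in fewer than $(\ln k-O(1))/\ln(1/\beta)$ epochs.

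\item We show that a time lock of this length suffices for every $M>1$ (Theorem~\ref{thm:lock}), provided that within one lock period the price rises by a bounded factor and falls only slightly. This result needs neither free entry nor a bound on the cost advantage, so it also covers the finite markets of~\cite{AW,KR} with at least $2k$ miners.
\end{enumerate}
Together these results determine the optimal lag on both sides of the threshold (Theorem~\ref{thm:threshold}).

\smallskip
\noindent\textbf{Outline of the paper.} Section~\ref{sec:background} recalls the one-shot analysis and defines the dynamic game. Section~\ref{sec:schedule} finds a reward curve on which profits do not depend on the peg. Section~\ref{sec:headroom} builds a rule from it and analyzes the equilibrium. Section~\ref{sec:low} treats low headroom. Sections~\ref{sec:discussion} and~\ref{sec:related} discuss limitations and related work.

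\section{Background}\label{sec:background}

\noindent\textbf{One-shot equilibria.} Consider $n$ miners with costs $c_1,\dots,c_n>0$ per unit of hashrate, and write
\[
X(z)=\sum_i(1-c_iz)^+,\qquad a^+=\max(a,0).
\]
Here $1/z$ stands for the revenue per unit of hashrate. Under a static reward the equilibrium has $X(z)=1$~\cite{AW}. Under \happy{} an equilibrium above the peg has $X(z)=\delta+1$~\cite{KR}. We rederive what we need of these results.

\smallskip
\noindent\textbf{The dynamic game.} There are epochs $t=1,\dots,T$, and $T$ is finite unless we say otherwise. A coin is worth $R_t>0$ in epoch $t$, with $R_t=1$ for $t\le0$. In each epoch the $n$ \emph{large} miners simultaneously choose hashrates $q_{i,t}\ge0$. At the same time \emph{small} miners, whose cost is $1$, supply a total of $f_t\ge0$. The system hashrate is $H_t=f_t+\sum_iq_{i,t}$.

Before each epoch, a \emph{rule with headroom $M$} announces a reward function $r_t:(0,\infty)\to[0,M]$. This function may depend on $H_1,\dots,H_{t-1}$ and on public randomness. We require the reward per unit of hashrate, $r_t(H)/H$, to be non-increasing in $H$; at $H=0$ it is defined as a limit. Miner $i$ earns
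\[
U_{i,t}=q_{i,t}\Big(R_t\frac{r_t(H_t)}{H_t}-c_i\Big).
\]
Splitting a given hashrate among several identities, or pooling given hashrates under one, affects neither payments nor later reward functions.

The miners know the costs and the price path. The rule knows neither. An \emph{equilibrium} assigns hashrates $(q,f)$ to every history of play and public randomness so that, after every history:
\begin{itemize}
\item each large miner maximizes the expectation of $\sum_{s\ge t}\beta_i^{s-t}U_{i,s}$ given all other strategies, where $\beta_i\in[0,1]$ is its discount factor;
\item entry is free: $R_tr_t(H_t)/H_t\le1$, with equality if $f_t>0$.
\end{itemize}
In a market \emph{without small miners} we set $f_t=0$ and drop the second condition. Such markets appear only in Theorem~\ref{thm:lock}.

Whenever small miners are active, $H_t=r_t(H_t)R_t$. With a nominal reward of one coin, the benchmark for the hashrate is therefore $R_t$.

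\section{Retargeted Block Reward}\label{sec:schedule}

It is convenient to describe a reward function through the \emph{difficulty} $y=H/r(H)$, the amount of hashrate that earns one coin. A \emph{schedule} is an unbounded concave function $\varphi$ on $[0,\infty)$ with $\varphi(0)=0$ whose derivative is positive, continuous and piecewise smooth. Given a \emph{peg} $\ell>0$, the difficulty and the reward are defined by
\[
H=\ell\,\varphi(y/\ell),\qquad r(H)=H/y .
\]
Thus the reward is $\varphi(v)/v$ at $v=y/\ell$. It is non-increasing in $H$ and at most $\varphi'(0)$. We write $\kappa(v)=v\varphi'(v)/\varphi(v)\in(0,1]$ for the elasticity of $\varphi$.

Within an epoch we divide hashrates and profits by the current price $R$. The epoch is then described by the \emph{state} $x=\ell/R$. The normalized difficulty $z=y/R$ corresponds to the hashrate $\Phi(z)=x\varphi(z/x)$. Free entry says that $z\ge1$, with equality if small miners are active.

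\begin{proposition}[One-epoch best responses]\label{prop:br}
Suppose that the others supply a positive hashrate. Then $q_i$ maximizes miner $i$'s profit in the current epoch if and only if it does so locally, which holds if and only if
\begin{equation}\label{eq:foc}
q_i=z\,\varphi'(z/x)\,(1-c_iz)^+ .
\end{equation}
In that case its share is $\kappa(z/x)(1-c_iz)^+$ and its profit is $\varphi'(z/x)\big((1-c_iz)^+\big)^2$.
\end{proposition}
\begin{proof}
If the others supply $h$, the miner in effect chooses $z\ge\Phi^{-1}(h)$ and earns $P(z)=(\Phi(z)-h)(1/z-c_i)$. We have
\[
z^2P'(z)=h-\Phi(z)+z\Phi'(z)(1-c_iz),
\]
so \eqref{eq:foc} is the first-order condition, including at the boundary $q_i=0$. For $z>1/c_i$ the right side is negative. For $z\le1/c_i$ its derivative is $z\Phi''(z)(1-c_iz)-2c_iz\Phi'(z)<0$. Hence $P'$ changes sign at most once, from positive to negative. The formulas for share and profit follow by substitution. \qed
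\end{proof}

Suppose that small miners are active, so that $z=1$ and the unnormalized hashrate is $\ell\varphi(R/\ell)$. Three shapes of $\varphi$ near the operating point are instructive.

\smallskip
\noindent\textbf{Case: $\varphi(v)=v$, static reward.} The hashrate is $R$, and miner $i$ has share $1-c_i$.

\smallskip
\noindent\textbf{Case: $\varphi(v)=v^{1/(\delta+1)}$, \happy{}.} The reward is $(\ell/H)^\delta$ and shares shrink by the factor $\delta+1$. In general, the factor $\kappa$ that scales the shares is also the elasticity of the hashrate with respect to the price. So with a fixed peg, no schedule has both small shares and a hashrate linear in $R$.

\smallskip
\noindent\textbf{Case: $\varphi(v)=1-\alpha+\alpha v$, affine schedule.} The reward is
\[
r(H)=\frac{\alpha H}{H-(1-\alpha)\ell}.
\]
At $\ell=R$ it equals one coin, and all shares are below $\alpha$. Moreover, miner $i$'s normalized profit is $\alpha(1-c_i)^2$ \emph{whatever the peg}. Any extra reward that a higher peg brings is competed away by small miners, so nobody gains by moving the peg.

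\smallskip
The affine reward is unbounded as $H$ falls to $(1-\alpha)\ell$. It must be cut off at $M$, and the cutoff restores the incentive to manipulate. The next section deals with this.

\section{Equilibrium Analysis with Headroom}\label{sec:headroom}

\subsection{Examples of manipulation}

Cut off the affine reward at $M$, let $\alpha<1/2$, and retarget naively by $\ell_{t+1}=y_t$. Take one large miner of cost $c<1$ and the constant price $1$.

\smallskip
\noindent\textbf{Example 1: raising the peg.} Starting from $\ell=1$, the miner can move the difficulty to $2M$ with less than $2M\alpha$ extra hashrate. In the next epoch the reward is flat at $M$ around $z=1$. The miner then has share $1-c$ and earns $M(1-c)^2$. For small $\alpha$ the attack is almost free. So the peg must rise slowly, and it must fall quickly once it has been exploited.

\smallskip
\noindent\textbf{Example 2: holding the peg.} Suppose that $M<\ell<1/c$. Small miners never supply more than $M$. If the miner tops up the hashrate to $\ell$, the protocol pays exactly one coin and sees no reason to act. The miner earns at least $(\ell-M)(1/\ell-c)$ in every epoch, however small $\alpha$ is. Such a peg exists precisely when $M<1/c$. This is the source of the threshold.

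\subsection{General analysis}

Fix $M>A>1$ and an integer $k\ge2$. Throughout this section there are small miners and $n<k$ large miners with costs in $[1/A,1)$. Set
\[
\eta=\frac1{10}\Big(\frac1A-\frac1M\Big),\qquad \lambda=1+\eta,\qquad \alpha=\frac{\eta}{kM},\qquad g_0=\frac{\alpha\eta^3}{10M}.
\]
Fix $g\in(0,g_0]$ and put $\gamma=1+g$. We assume that $R_t/R_{t-1}\in[1/\gamma,\gamma]$ for all $t$. Let
\[
v_*=\frac{1-\alpha}{M-\alpha},\qquad B=\frac1{\lambda v_*},\qquad W=\frac{1-\alpha}{(k-1)\alpha}.
\]
From $\eta<1/10$ and $\alpha\le\eta/2$ we get
\begin{equation}\label{eq:constants}
\gamma^2\le\lambda,\quad \frac MA=1+10M\eta\ge\lambda^4,\quad A\lambda^3\le\frac M\lambda\le B\le M,\quad W\ge\frac1{k\alpha}\ge10A.
\end{equation}

\noindent\textbf{The headroom rule.} The schedule is given by $\varphi(0)=0$ and
\[
\varphi'(v)=\begin{cases}
M & v\le(1-\eta)v_*,\\
\text{decreasing linearly from $M$ to $\alpha$}\quad & (1-\eta)v_*\le v\le1/B,\\
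\alpha & 1/B\le v\le W,\\
\alpha(v/W)^{1/k-1} & v\ge W.
\end{cases}
\]
Integration gives $\varphi(v)=1-\alpha+\alpha v$ on $[1/B,W]$ and $\varphi(v)=\varphi(W)(v/W)^{1/k}$ beyond. So the schedule is affine in the middle, with a rounded cutoff at one end and a \happy{} tail at the other. The peg starts at $\ell_1=1$ and is updated by
\[
\ell_{t+1}=\begin{cases}
\med(\ell_t/\gamma,\;y_t,\;\gamma\ell_t) & \text{if } y_t\ge\ell_t/\lambda,\\
y_t/(6A) & \text{if } 0<y_t<\ell_t/\lambda .
\end{cases}
\]
We call the second case a \emph{reset}. If $H_t=0$ the peg is unchanged.

We first solve a single epoch. We then show that playing this solution in every epoch, which we call \emph{myopic play}, is an equilibrium, and finally that it is the only one. Write $b_i=\alpha(1-c_i)^2$ and $Z=[1/W,B]$.

\begin{lemma}[A single epoch]\label{lem:stage}
In every state $x$ the one-epoch game has a unique equilibrium. Its difficulty $z(x)$ and profits $\pi_i(x)\ge0$ satisfy:
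\begin{enumerate}
\item[(a)] $1\le z(x)<A$ and $\sum_i\pi_i(x)\le M(1-1/A)$;
\item[(b)] on $(0,B]$ we have $z(x)=1$ and $\pi_i$ is non-decreasing, and $\pi_i=b_i$ on $Z$;
\item[(c)] $|\pi_i(x)-\pi_i(x')|\le(2M/\eta)\,|\ln(x/x')|$ for all $x,x'$.
\end{enumerate}
\end{lemma}
\begin{proof}
Condition \eqref{eq:foc} is necessary even for a miner with no active rivals, and it makes every share less than $1$. So by Proposition~\ref{prop:br}, equilibria correspond to the values $z\ge1$ with $\kappa(z/x)X(z)\le1$, with equality if $z>1$. Since $X<k$, we may replace $\kappa$ by $\bar\kappa=\max(\kappa,1/k)$ in this condition.

On the first piece of the schedule $\kappa=1$. On the second,
\[
\frac{d\ln\kappa}{d\ln v}=1-\kappa-\frac{v|\varphi''|}{\varphi'}\le1-\frac{(1-\eta)(M-\alpha)}{2\eta M}<0 .
\]
On the last two pieces $\kappa\le1/k$. Thus $\bar\kappa$ is non-increasing. The product $\bar\kappa(z/x)X(z)$ is therefore strictly decreasing in $z$ while it is positive, and it vanishes at $z=A$. The unique solution is
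\[
z(x)=\min\{z\ge1:\bar\kappa(z/x)X(z)\le1\}<A.
\]
Total profit is at most $(H/z)(1-z/A)\le M(1-1/A)$, which gives (a). If $x\le B$ then $\bar\kappa(1/x)=1/k$. So $z(x)=1$ and $\pi_i(x)=\varphi'(1/x)(1-c_i)^2$, which gives (b).

The formula for $z(x)$ shows that it is non-decreasing. Also $z(x)/x=\min\{v\ge1/x:\bar\kappa(v)X(vx)\le1\}$ is non-increasing. Hence $\ln z(x)$ and $\ln(z(x)/x)$ are both $1$-Lipschitz in $\ln x$. Now $\varphi'\le M$ and $|v\varphi''(v)|\le M/\eta$, while $((1-c_iz)^+)^2$ is at most $1$ and is $\frac12$-Lipschitz in $\ln z$. The profit formula gives (c). \qed
\end{proof}

From now on $x'$ denotes the state that follows state $x$ and difficulty $z$. It is $R_t/R_{t+1}$ times either $\med(x/\gamma,z,\gamma x)$ or, after a reset, $z/(6A)$. Two facts follow directly from \eqref{eq:constants}.
\begin{enumerate}
\item[(F1)] Let $z\ge0.9$. If $x\ge1/2$ then $x'\ge1/W$. If $x<1/2$ then $x'$ does not depend on $z$.
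\item[(F2)] If $x'>B$, then either
\begin{enumerate}
\item[(i)] there is no reset, $x>B/\gamma^2$, and $z\ge x/\lambda>A\lambda$; or
\item[(ii)] there is a reset, and $z>6AB/\gamma\ge4AM$.
\end{enumerate}
\end{enumerate}
Fact (F2) is where the headroom matters. The state can be pushed or kept above $B$ only at a difficulty above $A$, at which every active miner loses money.

Let $\theta_i=\beta_iR_{t+1}/R_t\le\gamma$ be the normalized discount factor in epoch $t$, with $\theta_i=0$ if $t=T$. Define the \emph{excess value} of myopic play from state $x_t=x$ by
\[
E_{i,t}(x)=\sum_{s=t}^T\beta_i^{s-t}\frac{R_s}{R_t}\big(\pi_i(x_s)-b_i\big).
\]
If play is myopic after epoch $t$, then in epoch $t$ miner $i$ maximizes its current profit plus the \emph{continuation term} $\theta_iE_{i,t+1}(x')$.

\begin{lemma}[Values of myopic play]\label{lem:values}
If $x\ge1/W$, myopic play leads to $x'\in Z$, and $E_{i,t}(x)=\pi_i(x)-b_i$. On $(0,B]$ the function $E_{i,t}$ is non-decreasing and non-positive. It vanishes on $Z$.
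\end{lemma}
\begin{proof}
If $x\le\lambda$, then $z=1$ and there is no reset. The next state is a non-decreasing function of $x$, and it lies between $\min(x,1/\gamma)$ and $\max(x,\gamma)$. If $x>\lambda$ there is a reset, because $z(x)=1$ for $x\le B$ and $z(x)<A<B/\lambda$ otherwise. Then $1/(6A\gamma)\le x'\le\gamma/6$. Thus from any $x\ge1/W$ all later states lie in $Z$, where $\pi_i=b_i$.

The interval $(0,\lambda]$ is mapped monotonically into itself, and $\pi_i$ is non-decreasing on it. So $E_{i,t}$ is non-decreasing there. Since it vanishes on $Z$, the remaining claim follows. \qed
\end{proof}

\begin{lemma}[Existence]\label{lem:exist}
Myopic play is an equilibrium.
\end{lemma}
\begin{proof}
Free entry holds after every history, so it suffices to rule out one-epoch deviations. Let miner $i$ move the difficulty from $z(x)$ to $z$. The others supply a positive hashrate, so $z>0$. The deviation cannot raise the current profit.

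Suppose first that it leads to $x'\le B$. If $x\ge1/W$, the continuation term goes from zero to a non-positive value. If $x<1/W$, myopic play already raises the peg by the largest possible factor $\gamma$, and $E_{i,t+1}$ is non-decreasing. In neither case does the miner gain.

Now suppose that $x'>B$. Then $x\ge1/W$, so myopic play is worth $\pi_i(x)$. The continuation term after the deviation is at most $\gamma\pi_i(x')$. The others supply at most $\Phi(A)$. We go through the two cases of (F2).

In case (i), the miner supplies at least $\Phi(A\lambda)-\Phi(A)\ge\alpha A\eta$, since $\Phi'\ge\alpha$ on $(0,x]$. It loses at least $1/A-1/(A\lambda)$ on each unit, and so at least $\alpha\eta^2/2$ in all. Since $x'/x\in[\gamma^{-2},\gamma^2]$, Lemma~\ref{lem:stage} gives
\[
\gamma\pi_i(x')\le\pi_i(x)+\frac{4Mg}{\eta}+gM\le\pi_i(x)+\frac{\alpha\eta^2}{2}.
\]
So the deviation is worth at most $\pi_i(x)$.

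In case (ii) we have $z<x$, so the reward is at least $1$ and $\Phi(z)\ge z\ge4AM$. The others supply at most $\Phi(A)\le AM$. The miner therefore supplies at least $3AM$ and loses at least $3/(4A)$ on each unit. The loss exceeds $\gamma M\ge\gamma\pi_i(x')$. \qed
\end{proof}

There might still be equilibria in which several miners share the cost of holding the peg high. We must exclude these even in states that myopic play never reaches, since they could serve as threats. The idea is that the miners could collect more today, each by cutting back slightly, than all of them together can collect tomorrow.

\begin{lemma}[Uniqueness]\label{lem:unique}
Every equilibrium is myopic after every history.
\end{lemma}
\begin{proof}
We use backward induction. Assume that play is myopic after epoch $t$. Consider equilibrium hashrates $q$ in epoch $t$, with state $x$, difficulty $z\ge1$ and total $H=\Phi(z)$. If the continuation terms are constant for difficulties near $z$, then \eqref{eq:foc} holds for all $i$, and play is myopic by Lemma~\ref{lem:stage}.

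Suppose that they are not. Then $t<T$, and $x\ge1/2$ by (F1). Also $z\le\gamma x$, since otherwise the next peg is locally constant. By (F1) and Lemma~\ref{lem:values}, there are difficulties arbitrarily near $z$ that lead to states above $B$. So (F2) leaves two cases:
\[
\text{(i)}\ \ x>B/\gamma^2\ \text{ and }\ A\lambda<x/\lambda\le z\le\gamma x;\qquad\qquad
\text{(ii)}\ \ 4AM\le z\le x/\lambda .
\]
In both, small miners are inactive, so $H=\sum_iq_i$.

\emph{Step 1: the hashrate is bounded.} Miner $i$ can cut back until either its hashrate is $0$ or the difficulty is $1$. Its current profit is then non-negative. By (F1) and Lemma~\ref{lem:values}, its continuation term is at least $-\theta_ib_i$, compared with $\theta_i(\pi_i(x')-b_i)$ in equilibrium. Hence $q_i(c_i-1/z)\le\gamma\pi_i(x')$. Summing over $i$ and using $H/z\le M$, we get
\[
H/A-M\le\gamma M,\qquad\text{so}\qquad H<3AM.
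\]
This rules out (ii), where $H\ge z\ge4AM$. In case (i), $z/x$ lies on the affine piece. So $H\ge(1-\alpha)x$, and $x\le4AM$.

\emph{Step 2: somebody prefers to cash in now.} Put
\[
d=\Phi(z)-\Phi(x/B)=\alpha(z-x/B)\le\alpha\gamma x.
\]
A miner with $q_i>d$ can cut back by $d$, which lowers the difficulty to $x/B>0.9$ and causes a reset. The next state is at least $1/W$ by (F1), and at most $\gamma x/(6AB)<1$. So the continuation term is zero. As the deviation is not profitable,
\[
q_i\Big(\frac\lambda x-c_i\Big)+\gamma\pi_i(x')\ \ge\ (q_i-d)\Big(\frac Bx-c_i\Big),
\]
and therefore
\[
\gamma\pi_i(x')\ \ge\ \frac{q_i}{x}(B-\lambda)-\alpha\gamma B .
\]
This also holds when $q_i\le d$, since the right side is then non-positive. We sum over the fewer than $k$ miners. Lemma~\ref{lem:stage}(a) and $M(1-\eta)\le B\le M$ give
\[
\gamma M(1-1/A)\ \ge\ (1-\alpha)(B-\lambda)-k\alpha\gamma M\ \ge\ M-1-M\eta-3\eta .
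\]
By \eqref{eq:constants}, the left side is at most $M-1-10M\eta+gM$. Thus $9M\eta\le3\eta+gM$, which is false. \qed
\end{proof}

The lemmas now give our main result.

\begin{theorem}\label{thm:main}
Let $M>A>1$, $k\ge2$ and $0<g\le g_0$, with $\alpha$ and $g_0$ as above. Consider a market with small miners and fewer than $k$ large miners, with costs in $[1/A,1)$ and arbitrary discount factors in $[0,1]$. Suppose that the price changes by a factor of at most $1+g$ per epoch. Then for every finite horizon the headroom rule has a unique equilibrium. Along it, in every epoch,
\[
q_{i,t}=\alpha(1-c_i)R_t,\qquad H_t=(1-\alpha)R_{t-1}+\alpha R_t,\qquad r_t(H_t)=H_t/R_t .
\]
In particular, every share is below $1/k$, and the reward and $H_t/R_t$ are within a factor $1+g$ of $1$. The same strategies form an equilibrium for $T=\infty$ if $\sum_t\beta_i^tR_t<\infty$ for all $i$.
\end{theorem}
\begin{proof}
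By Lemmas~\ref{lem:exist} and~\ref{lem:unique}, myopic play is the unique equilibrium. Suppose that $\ell_t=R_{t-1}$, as is true for $t=1$. Then $x\in[1/\gamma,\gamma]$, so $z=1$ and $\ell_{t+1}=y_t=R_t$. The formulas follow from \eqref{eq:foc} and the affine piece of $\varphi$. Each share is at most $\alpha\gamma<1/k$.

For $T=\infty$ the series defining $E_{i,t}$ converge, and the check of one-epoch deviations is unchanged. Myopic values are non-negative. Iterating the check therefore bounds every partial sum of a deviator's discounted profits by its myopic value. \qed
\end{proof}

Myopic play uses only the current peg and price, so the miners need no foresight to follow it, and foresight does not help them. The theorem also settles, for this rule and market, the question of collusion among miners with different costs that was raised in~\cite{KR}.

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, let two or more large miners merge into one miner that has the lowest of their costs. Their total equilibrium profit strictly falls in every epoch. The system hashrate is unchanged.
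\end{corollary}
\begin{proof}
The group earns $R_t\max_ib_i$ in place of $R_t\sum_ib_i$, and $H_t$ does not depend on the costs. \qed
\end{proof}

\section{Impact of Low Headroom on Equilibria}\label{sec:low}

\noindent\textbf{Delay is necessary.} When $M<A$, the attack of Example 2 works against every rule. The miner shows the protocol exactly the hashrates that a real price rise would have produced.

\begin{theorem}\label{thm:lower}
Let $0<\tau\le1$, $M\ge1$, $M/\tau<S<A$ and $k\ge2$, and put $\Delta=(\tau S-M)(1/S-1/A)>0$. Take any rule with headroom $M$, and a market with small miners and one large miner of cost $1/A$ and discount factor $\beta\in(0,1]$. Consider the flat price path $R_t=1$, and a rising path with $1<R_t\le S$ for $t\ge1$ and $R_t=S$ for $t\ge t_0$.

Suppose that on each path some equilibrium has $q_{1,t}\le H_t/k$ almost surely for all $t$, and that on the rising path this equilibrium has $\mathbb E[H_t]\ge\tau S$ for $t\ge t_0$. Then
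\[
\Delta\sum_{t=t_0}^T\beta^{t-1}\ \le\ \frac Mk\sum_{t=1}^T\beta^{t-1}.
\]
If this holds for arbitrarily large $T$, then $\beta^{t_0-1}\le M/(k\Delta)$.
\end{theorem}
\begin{proof}
Let $R_t$ denote the rising path and $H_t$ its equilibrium hashrate, which is a function of the public randomness revealed so far. In the flat game, let the miner deviate to $q_{1,t}=H_t-f_t$. Here $f_t$ is what the flat equilibrium prescribes for the small miners at the current history.

We show by induction that $f_t\le\min(H_t,M)$, so that this is feasible. The rule has seen the same totals as in the rising game, and so it announces the same function $p(H)=r_t(H)/H$. Free entry in the rising game gives $p(H_t)\le1/R_t<1$. Suppose that $f_t>0$, and let $\hat H\ge f_t$ be the total that the flat equilibrium prescribes at the current history. Free entry gives $p(\hat H)=1$. Hence $\hat H<H_t$, as $p$ is non-increasing, and $\hat H=r_t(\hat H)\le M$.

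If $H_t>0$, the share bound means that small miners are active in the rising game, so $p(H_t)=1/R_t$. The deviator thus earns $(H_t-f_t)(1/R_t-1/A)\ge0$ in every epoch. For $t\ge t_0$ its expected profit is at least $(\mathbb E[H_t]-M)(1/S-1/A)\ge\Delta$. In the flat equilibrium it earns at most $M/k$ per epoch. Comparing the two gives the inequality, and letting $T\to\infty$ gives the last claim. \qed
\end{proof}

For $\beta=1$ and $k>M/\Delta$, no delay that is independent of the horizon suffices.

\smallskip
\noindent\textbf{Delay is sufficient.} Fix $S\ge1$, $\sigma\in(0,1/2]$, an integer $k\ge2$ and a lock length $\Lambda$. Put $K=2k-1/2$. The \emph{time-locked rule} uses a schedule with $\varphi(1)=1$ whose elasticity $\kappa$ is smooth and non-increasing, with
\[
\kappa(v)=1\ \text{ for } v\le e^{-6\sigma},\qquad \kappa(v)=1/K\ \text{ for } v\ge e^{-5\sigma}.
\]
This is \happy{} with $\delta+1=K$ and a rounded corner. Its reward never exceeds $e^{6\sigma}$.

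Let $G$ be a smooth function that is the identity on $[-4\sigma,\ln S+4\sigma]$ and is constant on each side of $I=[-5\sigma,\ln S+5\sigma]$. After epoch $t$ the protocol draws a fresh public random number $\xi_t$ from a smooth density $\psi$ supported on $[-\sigma,\sigma]$, and sets
\[
\ell_{t+\Lambda}=\ell_t\exp\big(G(\ln(y_t/\ell_t))+\xi_t\big).
\]
In normal operation the peg is thus the difficulty of $\Lambda$ epochs ago, with a little noise.

If $n\ge2k$, let $z^\dagger$ solve $X(z^\dagger)=K$. Then $1/z^\dagger$ is the participation threshold $c^\dagger$ of~\cite{KR}. If $n<2k$, let $z^\dagger=0$. Put $z^*=\max(1,z^\dagger)$ if there are small miners, and $z^*=z^\dagger$ if there are none. A designer who knew the market and the price $R$, and tuned the peg to pay exactly one coin, would obtain the hashrate $z^*R$.

\begin{theorem}\label{thm:lock}
There is a constant $C=C(S,\sigma)$ such that the following holds whenever $\beta^\Lambda\le1/(Ck)$. Consider any market with positive costs and discount factors at most $\beta$ that has small miners or at least $2k$ large miners. Suppose that $e^{-\sigma}\le R_t/R_{t-\Lambda}\le S$ for all $t$, and that $\ell_1=\dots=\ell_\Lambda=z^*$. Then for every finite horizon the time-locked rule has a unique equilibrium. Along it, in every epoch, each share is at most $1/k$ and $H_t\ge e^{-6\sigma}z^*R_{t-\Lambda}$.
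\end{theorem}

The lock splits the game into $\Lambda$ interleaved games with discount factors at most $\beta^\Lambda$. The noise makes their continuation values smooth, so that each epoch is a small perturbation of the one-shot game. The proof is in the Appendix.

\smallskip
\noindent\textbf{The optimal lag.} We now put the three theorems on a common footing. Fix $A,M>1$, $\varepsilon>0$, $k\ge2$, $g\in(0,1]$ and $\beta$. Consider all finite horizons, all markets with small miners and fewer than $k$ large miners whose costs lie in $[1/A,1)$ and whose discount factors are at most $\beta$, and all price paths with $R_{t-1}\le R_t\le\min((1+g)R_{t-1},A)$. A rule has \emph{lag $\Lambda$} if in each of these instances some equilibrium satisfies, almost surely and in every epoch,
\[
q_{i,t}\le H_t/k,\qquad r_t(H_t)\le e^{\varepsilon},\qquad H_t\ge e^{-\varepsilon}R_{t-\Lambda}.
\]
Let $\Lambda^*$ be the least lag of a rule with headroom $M$.

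\begin{theorem}\label{thm:threshold}
(a) If $M>A$ and $g\le g_0$, then $\Lambda^*\le1$ for every $\beta\in[0,1]$.

\noindent(b) If $M<A$, $\varepsilon<\ln(A/M)$ and $1/(1+g)\le\beta<1$, then
\[
\Lambda^*=\frac{\ln k+O(1)}{\ln(1/\beta)},
\]
where the $O(1)$ term is bounded in absolute value in terms of $A$, $M$ and $\varepsilon$ alone.
\end{theorem}
\begin{proof}
Part (a) follows from Theorem~\ref{thm:main}. On a non-decreasing path it gives $H_t\ge R_{t-1}$ and a reward of at most $1$.

For the upper bound in (b), apply Theorem~\ref{thm:lock} with $S=A$ and $6\sigma=\min(\varepsilon,\ln M,3)$. Here $z^*=1$. Rounding $\Lambda$ up to an integer adds at most $\ln(1/\beta)\le\ln2$ to the numerator.

For the lower bound, take $\tau=e^{-\varepsilon}$, $S=\sqrt{AM/\tau}$ and $R_t=\min((1+g)^t,S)$. Let $N$ be the first epoch with $R_N=S$. Then $\beta^{N-1}\ge(1+g)^{-(N-1)}>1/S$. A rule with lag $\Lambda$ meets the hypotheses of Theorem~\ref{thm:lower} with $t_0=N+\Lambda$. Hence $\beta^\Lambda\le SM/(k\Delta)$. \qed
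\end{proof}

\section{Discussion}\label{sec:discussion}

The conflict between small shares and a hashrate linear in the price comes from holding the peg fixed. Memory removes it, provided that the protocol can tell a real price rise from a staged one. Headroom keeps the small miners in the market until staging has become unprofitable even for the cheapest miner. Without enough headroom, the protocol can only make the miner wait.

\smallskip
\noindent\textbf{Choosing between the two rules.} If no miner is more than twice as efficient as the public, Theorem~\ref{thm:main} needs only the right to pay a little over twice the nominal reward. If the reward has a tight ceiling, the required delay is set by the miners' discount rate. At ten percent a year, its leading term grows by about seven years each time $k$ doubles. This supports the time scale that Kiffer and Rajaraman proposed for revising $Q$.

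\smallskip
\noindent\textbf{Limitations.} The speed $g_0=\eta^4/(10kM^2)$ does not depend on patience or on the horizon, but it is very small, and we have not optimized it. As in~\cite{KR}, the protocol observes the hashrate exactly, costs are linear, and fees and attacks on consensus are not modeled. The price is exogenous. A party willing to lose profit can force a reset, after which the peg recovers slowly. A deployable rule would have to address these points.

Our uniqueness results concern pure strategies and finite horizons. They do not exclude other equilibria of the infinitely repeated game. We also leave open the case $M=A$, and whether Theorem~\ref{thm:main} has an analogue without free entry or without a bound on the number of large miners.

\section{Related work}\label{sec:related}

The closest work is that of Kiffer and Rajaraman~\cite{KR}, who introduced the hashrate-pegged reward and solved its one-shot game, building on Arnosti and Weinberg~\cite{AW}. Aronoff~\cite{Aronoff} adjusts floors and ceilings on the reward over time to steer the hashrate into a chosen interval. His aim is to balance security against energy use, and his equilibrium is a per-period profit condition. Chen, Papadimitriou and Roughgarden~\cite{CPR} and Leshno and Strack~\cite{LS} give the axiomatic case for proportional payment. Kwon et al.~\cite{Kwon} prove that a much stronger notion of decentralization is unattainable without Sybil costs, in a model of wealth accumulation. Garimidi, Neuder and Roughgarden~\cite{GNR} design one-shot procurement mechanisms that avoid winner-take-all outcomes. A market of large miners alongside freely entering small ones appears in~\cite{HLM}. We are not aware of earlier work that identifies the headroom threshold or the optimal lag.

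Several of our tools come from elsewhere. Regulation that adapts to past output goes back to Vogelsang and Finsinger~\cite{VF}, and Sappington~\cite{Sappington} showed that a firm may waste resources to manipulate it. The deviation in Theorem~\ref{thm:lower} is a mimicking argument in the spirit of limit pricing~\cite{MR}. Delay is a known way to make a discounting agent respond almost myopically~\cite{ARS,HLNW}, and interleaving copies of a game to lower the discount factor appears in Ellison~\cite{Ellison}. Theorem~\ref{thm:lock} combines these ideas with smoothing to obtain an exact and unique equilibrium among many miners. Our one-epoch arguments use the share-function method for contests~\cite{CH}.

\appendix
\section*{Appendix}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proof of Theorem~\ref{thm:lock}}

We normalize an epoch as in Section~\ref{sec:schedule}. We regard $z$, $H$, $\kappa$ and the reward $r$ as functions of $s=\ln(z/x)$, and primes now denote derivatives in $s$. Let $\mu=\sigma/(8K)\le1/(16K)$.

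\begin{lemma}[A perturbed epoch]\label{lem:perturbed}
Add to each miner's profit a $C^2$ function $w_i(s)$ that is constant on each side of $I$. Suppose that the functions $e_i=w_i'/r$ satisfy $\sum_i|e_i|\le\mu$ and $\sum_i|e_i'|\le\mu$. Then the game has a unique equilibrium. If moreover $\ln(z^*/x)\ge-4\sigma$, this equilibrium has $|\ln(z/z^*)|\le\sigma$, and all its shares are at most $1/k$.
\end{lemma}
\begin{proof}
\emph{Best responses.} Put $a_i(s)=\kappa(1-c_iz)+e_i$, and note that $a_i<1$. If the others supply $h$, the derivative of miner $i$'s payoff in $s$ is $rD_i$, where
\[
D_i=a_i-(1-h/H).
\]
So the first-order condition says that its share is $a_i^+$. In particular it forces $h>0$.

To see that the condition is sufficient, consider a zero of $D_i$ with $H\ge h$. There $a_i=1-h/H\ge0$ and $D_i'=a_i'-\kappa h/H$. Outside $I$,
\begin{equation}\label{eq:outside}
a_i\ge0\quad\text{implies}\quad a_i'=\kappa'(1-c_iz)-\kappa c_iz<0 .
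\end{equation}
On $I$ we have $\kappa=1/K$, $a_i'\le\mu$ and $h/H\ge1-1/K-\mu\ge1/2$. In both cases $D_i'<0$. So $D_i$ changes sign at most once, from positive to negative.

\emph{Uniqueness.} Let $a=\sum_ia_i^+$. We claim that both one-sided derivatives of $a$ are negative wherever $a=1$. Outside $I$ this follows from \eqref{eq:outside}. On $I$, let $J=\{i:a_i>0\}$. The equation $a=1$ reads
\[
\sum_{i\in J}c_iz=|J|-K+K\sum_{i\in J}e_i .
\]
The left side is positive, the last term is at most $1/16$ in absolute value, and $|J|-K$ is half an odd integer. Hence the left side is at least $7/16$. Each one-sided derivative of $a$ is a sum of terms $-c_iz/K+e_i'$ over a set containing $J$. It is therefore at most $-7/(16K)+\mu<0$, as claimed.

Thus $a$ meets the level $1$ at most once, and it crosses downward. It is zero for large $s$. With small miners, the unique equilibrium is at the least $z\ge1$ with $a\le1$. Without them, $a\to n>1$ as $s\to-\infty$, and the unique equilibrium is at the crossing. Here $H=0$ is not an equilibrium, since a tiny hashrate would win the whole reward without changing $w_i$.

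\emph{Location.} For $z\ge z^*e^{-\sigma}$ we have $\kappa=1/K$, and so $|Ka-X(z)|\le\sigma/8$. If $n<2k$, then $X\le K-1/2$ and the equilibrium has $z=1=z^*$.

Let $n\ge2k$. Away from its kinks, $X$ has slope $X-m$ in $\ln z$, where $m$ is the number of miners with $c_iz<1$. While $|X-K|\le1/4$, the integer $m>X$ is at least $K+1/2$, so the slope is at most $-1/4$. Consequently
\[
X(z^\dagger e^{\sigma})\le K-\sigma/4,\qquad X(z^\dagger e^{-\sigma})\ge K+\sigma/4 .
\]
So $a<1$ at $z^*e^\sigma$. If $z^*=z^\dagger$, then also $a>1$ at $z^*e^{-\sigma}$. Otherwise $z\ge1=z^*$ by free entry. This proves that $|\ln(z/z^*)|\le\sigma$. Each share is then at most $1/K+\mu\le1/k$. \qed
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:lock}.} We prove two statements by backward induction on $t$. First, equilibrium play in epoch $t$ is unique and depends on the history only through $\ell_t$. Second, let $V_{i,t}(\ell)$ be miner $i$'s expected profit in epochs $t,t+\Lambda,t+2\Lambda,\dots$, discounted to $t$, given $\ell_t=\ell$. Then
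\[
V_{i,t}\ge0\qquad\text{and}\qquad\sum_iV_{i,t}\le2e^{6\sigma}R_t .
\]
For $t>T$ we set $V_{i,t}=0$.

Assume both statements for all later epochs. The actions in epoch $t$ then affect later payoffs only through $\ell_{t+\Lambda}$. Up to a constant, they add to miner $i$'s normalized profit the term
\[
w_i(s)=\frac{\beta_i^\Lambda}{R_t}\int V_{i,t+\Lambda}(e^u)\,\psi\big(u-\ln\ell_t-G(s)\big)\,du .
\]
This is constant on each side of $I$. Its derivatives fall only on $\psi$ and $G$. The functions $V_{i,t+\Lambda}$ are non-negative and sum to at most $2e^{6\sigma}SR_t$, so
\[
\sum_i\big(|w_i'|+|w_i''|\big)\le C_0\beta^\Lambda
\]
for a constant $C_0=C_0(S,\sigma)$. On $I$ we have $r\ge1/(Se^{5\sigma})$ and $|r'/r|\le1$. Hence $\sum_i|e_i|$ and $\sum_i|e_i'|$ are at most $Se^{5\sigma}C_0\beta^\Lambda$. Take $C=\max(2S,\,16Se^{5\sigma}C_0/\sigma)$. Then both sums are at most $\sigma/(16k)\le\mu$.

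Lemma~\ref{lem:perturbed} now gives a unique equilibrium in epoch $t$. It depends only on $\ell_t$, and it does so continuously, because $a$ is continuous in $(s,\ell_t)$ and crosses the level $1$ strictly. So $V_{i,t}$ is measurable. A miner may choose $q_i=0$, so $V_{i,t}\ge0$. Finally,
\[
\sum_iV_{i,t}\le e^{6\sigma}R_t+\beta^\Lambda\cdot2e^{6\sigma}SR_t\le2e^{6\sigma}R_t .
\]
This completes the backward induction.

It remains to follow the equilibrium forward. We claim that
\[
\big|\ln\big(\ell_t/(z^*R_{t-\Lambda})\big)\big|\le2\sigma
\]
for all $t$. This holds for $t\le\Lambda$. If it holds at $t$, the assumption on prices gives $\ln(z^*/x)\in[-3\sigma,\ln S+2\sigma]$. By Lemma~\ref{lem:perturbed}, all shares are at most $1/k$ and $|\ln(z/z^*)|\le\sigma$. So $s\in[-4\sigma,\ln S+3\sigma]$, where $G$ is the identity. Hence $\ell_{t+\Lambda}=zR_te^{\xi_t}$, which proves the claim at $t+\Lambda$. The hashrate satisfies $H_t=\ell_te^{s/K}\ge e^{-6\sigma}z^*R_{t-\Lambda}$. \qed

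\end{document}
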